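\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Proc}{\mathit{Proc}}
\newcommand{\dom}{\mathit{dom}}
\newcommand{\out}{\mathit{out}}
\newcommand{\val}{\mathit{val}}
\newcommand{\first}{\mathit{first}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Aa}{\mathcal{A}}
\newcommand{\Bb}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Xx}{\mathcal{X}}
\newcommand{\past}[1]{{\downarrow}#1}
\renewcommand{\phi}{\varphi}

\begin{document}
\title{A self-stabilizing Zielonka theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We show that, over every distributed alphabet, every finite deterministic automaton in which independent actions commute is a homomorphic image of the \emph{entire} global state space of a deterministic asynchronous automaton. Zielonka's theorem gives this only for the reachable states. Consequently, a distributed monitor whose verdict is read from its global state needs no recovery time after its memory has been corrupted. From every state and under every schedule, it behaves exactly like the sequential monitor in one of its states. Verdicts read from a single process agree with this behavior after two rounds of causal communication, and one round does not suffice in general. On infinite executions without such rounds, each process still follows the sequential monitor eventually, from some state. For a fixed set of processes, the number of states is polynomial in the size of the transition monoid.
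\end{abstract}

\section{Introduction}

A runtime monitor is meant to watch a system that we do not fully trust. It usually runs on the same machines as that system, for as long as the system runs. So it is exposed to the same accidents: a process is restarted, an old checkpoint is restored, or a piece of memory is overwritten.

For a sequential finite-state monitor the effect of such a transient fault is easy to describe. The monitor lands in one of its states and goes on. It may be wrong about the past, but it treats every later action correctly.

Diekert and Muscholl~\cite{DM12} proposed to monitor asynchronous systems by asynchronous automata. Each process carries a part of the monitor, and these parts exchange information only when the system itself synchronizes. Such monitors are obtained from Zielonka's theorem~\cite{Zie87}. The standard proofs of this theorem~\cite{CMZ93,MS97,GGMW10} keep copies of the same information on several processes, together with time-stamps that tell which copy is recent. Their correctness rests on an invariant relating all the local states. After a fault this invariant may fail, and then the global state need not represent any state of the sequential monitor.

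Recovery from arbitrary states is the subject of self-stabilization~\cite{Dij74}. A general remedy is to check the global state repeatedly and to reset it when it is inconsistent~\cite{KP93}. This has two drawbacks for monitoring. The monitor cannot force the processes to communicate, so the check may never finish. It cannot stop the system either, so the actions performed before the reset are lost.

Our main result is that no recovery is needed (Thm.~\ref{thm:main}). Over any distributed alphabet, every finite automaton in which independent actions commute has an asynchronous implementation where \emph{every} tuple of local states represents one of its states, and where every transition respects this representation. No assumption is made on the schedule or on the number of corrupted processes. The faults are transient, and they affect the memory of the monitor, not its program.

The represented state is a function of the global state. We also determine when a single process can know it. A process outputs the exact state reached on its causal past, including all actions there since the fault, as soon as it has heard from every process after that process has heard from everybody (Thm.~\ref{thm:local}). Having merely heard from everybody is not enough in general, even with infinite memory (Prop.~\ref{prop:lower}). If some processes stop or the network splits, the outputs of each process still follow the sequential automaton eventually, from some state (Thm.~\ref{thm:inf}).

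Programs that meet their specification from every state have been studied under the names of snap-stabilization~\cite{BDPV07} and ideal stabilization~\cite{NT11}, and we borrow the second term. In trace theory, the closest work that we know is the construction for triangulated dependence alphabets~\cite{DM96}; see also~\cite{LMP26}. It needs no time-stamps, and recovers the value of a trace as a product of locally stored monoid elements. We use this idea of storing each factor only once. To handle cyclic alphabets we cut the execution into layers, each of which misses one type of synchronization, and we apply induction to the layers. The difficulty is that the processes must agree on the layers from every initial state. We build a clock whose errors remain constant over time, and run one copy of the rest of the automaton for each possible error. The proof does not use Zielonka's theorem.

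\section{Preliminaries}\label{sec:prel}

A \emph{distributed alphabet} $(\Sigma,\dom)$ assigns to each letter $a$ of the finite set $\Sigma$ a non-empty subset $\dom(a)$ of a finite set $\Proc$ of processes. The sets $\dom(a)$ are called \emph{channels}. Letters with disjoint channels are \emph{independent}. The alphabet is \emph{connected} if the intersection graph of its channels is connected. Processes that belong to no channel are ignored; in automata they get a single state.

The monoid $\M$ of finite traces is the quotient of $\Sigma^*$ by the commutation of independent letters. The set of finite and infinite (real) traces is $\R$. We view a trace as a partial order of events labeled by letters, and write $t\le t'$ for the prefix order. An event \emph{involves} the processes of its channel, and an \emph{$\alpha$-event} is one that involves $\alpha$. The events below or equal to an event $y$ form the prefix $\past y$. The \emph{view} $\partial_\alpha(t)$ of $\alpha$ in $t\in\M$ is $\past y$ for the last $\alpha$-event $y$ of $t$. It is empty if there is no such event.

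A \emph{specification} is a complete deterministic automaton with a finite state set $Q$, all of whose states are reachable from the initial state $q_0$, and such that $q\cdot ab=q\cdot ba$ for independent $a,b$. Thus $\M$ acts on $Q$. The maps $q\mapsto q\cdot t$ form the \emph{transition monoid}. Final states play no role here.

An \emph{asynchronous automaton} $\Aa$ has a finite non-empty set $S_\alpha$ of local states for each process $\alpha$, and a map $\delta_a:S_{\dom(a)}\to S_{\dom(a)}$ for each letter $a$. Here $S_P=\prod_{\alpha\in P}S_\alpha$. So our automata are always deterministic and complete. A letter $a$ acts on the set $S=S_\Proc$ of \emph{global states} by applying $\delta_a$ to the components in $\dom(a)$. An \emph{invariant} is a non-empty set of global states that is closed under this action.

\begin{definition}
An \emph{ideal implementation} of a specification $Q$ consists of an asynchronous automaton, a global state $s_0$, and a map $h:S\to Q$ with $h(s_0)=q_0$ and
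\[h(s\cdot a)=h(s)\cdot a\qquad\text{for all } s\in S,\ a\in\Sigma.\]
\end{definition}

Zielonka's theorem provides such a map $h$ on the states that are reachable from $s_0$. We require it on the full product of the local state sets.

\begin{example}
Let $a_0,a_1$ be local to $\alpha$, let $b_0,b_1$ be local to $\beta$, and let $d_0,d_1$ be shared. We want to check that every $a_i$ and $b_i$ has the same index as the last preceding $d_j$ (index $0$ if there is none). The specification has the states $0$, $1$ and \emph{alarm}.

In the obvious implementation both processes store the current index. Suppose that a fault leaves $\alpha$ with $0$ and $\beta$ with $1$. Then $a_0$ is tolerated and $b_0$ raises an alarm, which is not the behavior of any state of the specification.

In an ideal implementation only $\alpha$ stores a state of the specification, whereas $\beta$ stores the set of letters it has performed since the last shared action. The map $h$ applies these letters to the state of $\alpha$. A shared action does the same, empties the set, and then takes its own effect.
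\end{example}

We can now state the main result. Its proof takes the next three sections.

\begin{theorem}\label{thm:main}
Over every distributed alphabet, every specification has an ideal implementation, and one can be constructed effectively. For a fixed set of processes, the number of local states is polynomial in the size of the transition monoid of the specification.
\end{theorem}

\section{Removable invariants}\label{sec:rem}

We first describe some invariants that may be assumed for free.

\begin{definition}
Let $Y,Y'$ be invariants of asynchronous automata $\Bb,\Bb'$. We write $(\Bb,Y)\succeq(\Bb',Y')$ if $Y$ is a disjoint union of invariants $Y_o$, $o\in O$, and if for each $o$ there are maps $f^o_\alpha:S_\alpha\to S'_\alpha$ whose product $f^o$ satisfies
\[f^o(s)\in Y'\quad\text{and}\quad f^o(s\cdot a)=f^o(s)\cdot a\qquad\text{for all } s\in Y_o,\ a\in\Sigma.\]
The invariant $Y'$ is \emph{removable} if $(\Cc,S)\succeq(\Bb',Y')$ for some asynchronous automaton $\Cc$, where $S$ is the set of all global states of $\Cc$.
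\end{definition}

The relation $\succeq$ is transitive: we refine the partitions and compose the maps. The index $o$ should be seen as an error that never changes. A process that knew $o$ could compute its own state in $\Bb'$. It does not know $o$, but it can try all values in parallel, as the next lemma shows.

An \emph{extension} of $\Bb$ is an asynchronous automaton with local state sets $S_\alpha\times T_\alpha$ whose first components evolve as in $\Bb$. We write $T=\prod_\alpha T_\alpha$.

\begin{lemma}\label{lem:ext}
If $Y$ is a removable invariant of $\Bb$, then $Y\times T$ is a removable invariant of every extension $\Bb'$ of $\Bb$. Moreover, the witnessing maps can be chosen such that every $\tau\in T$ is the second component of some image.
\end{lemma}

\begin{proof}
Let $\Cc$, $(Y_o)_{o\in O}$ and $(f^o)_{o\in O}$ witness that $Y$ is removable. Extend $\Cc$ by one component $\tau^o\in T$ for each $o\in O$. In the state $s$ of $\Cc$, the component $\tau^o$ is updated as $\Bb'$ would update it in the state $(f^o(s),\tau^o)$. This is an asynchronous automaton, since $f^o$ acts on each process separately. Its global states are partitioned into the invariants $Y_o\times T^O$. On the $o$-th one we use the map that returns $(f^o(s),\tau^o)$.
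\qed
\end{proof}

A \emph{variable of the channel $c$} is an element of $\Z_K=\Z/K\Z$ of which every process of $c$ stores a copy, and which is changed only by letters with channel $c$. We may assume that the copies agree. We may also impose a constraint that one of these processes can check alone.

\begin{lemma}\label{lem:var}
Let $Y$ be a removable invariant of $\Bb$. Let $\Bb'$ extend $\Bb$ by a variable $z$ of the channel $c$, where a letter $a$ with $\dom(a)=c$ sets all copies to a value $g_a(s_c)$. Fix $\alpha\in c$ and non-empty sets $R(s_\alpha)\subseteq\Z_K$ for $s_\alpha\in S_\alpha$. Let $Y'$ be the set of states of $\Bb'$ in which $s\in Y$ and all copies of $z$ have the same value, belonging to $R(s_\alpha)$. If $Y'$ is an invariant, then it is removable.
\end{lemma}

\begin{proof}
We define another extension $\Bb''$ of $\Bb$, in which each $\beta\in c$ stores some $z_\beta\in\Z_K$. Let $\hat z=z_\alpha$ if $z_\alpha\in R(s_\alpha)$, and let $\hat z$ be a fixed element of $R(s_\alpha)$ otherwise. On a letter $a$ involving $\alpha$, the process $\alpha$ stores $z'=g_a(s_c)$ if $\dom(a)=c$, and $z'=\hat z$ if not. If $\dom(a)=c$, then every other $\beta\in c$ adds $z'-\hat z$ to $z_\beta$.

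Let $s\in Y$. The state of $\Bb'$ given by $s$ and the common value $\hat z$ belongs to $Y'$, and so does its $a$-successor. Hence $z'\in R((s\cdot a)_\alpha)$, and the new value of $\hat z$ is $z'$. Letters that do not involve $\alpha$ leave $\hat z$ unchanged. So $\hat z$ evolves like the variable of $\Bb'$, and the offsets $o_\beta=z_\beta-\hat z$, for $\beta\in c\setminus\{\alpha\}$, never change.

We partition $Y\times T$ according to these offsets. On each part, $\alpha$ replaces $z_\alpha$ by $\hat z$, and every other $\beta\in c$ replaces $z_\beta$ by $z_\beta-o_\beta$. This shows $(\Bb'',Y\times T)\succeq(\Bb',Y')$, and we conclude by Lem.~\ref{lem:ext}.
\qed
\end{proof}

\section{Clocks and layers}\label{sec:clock}

In this section the alphabet is connected, and its set $C$ of channels has $\ell\ge2$ elements. By walking around a spanning tree of the intersection graph we get a sequence $c_1,\dots,c_m$, with $2\le m\le2\ell$, that contains every channel and in which consecutive channels are distinct and intersect. We fix $\alpha_i\in c_i\cap c_{i+1}$ for $i<m$. For each channel $e$ we fix a position $p(e)$ with $c_{p(e)}=e$. Let
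\[D=(\ell+1)m\qquad\text{and}\qquad K=2D+1.\]
We describe the clock with integer counters first, and then reduce them modulo $K$. It combines a pipeline, in the spirit of synchronizers~\cite{Awe85}, with a form of vector clock.

Each position $i$ has a counter $\kappa_i$, which belongs to the channel $c_i$. We require
\begin{equation}\label{eq:pipe}
\kappa_i-\kappa_{i+1}\in\{0,1\}\qquad(1\le i<m).
\end{equation}
Position $i$ is \emph{ready} if $\kappa_{i-1}=\kappa_i+1$ (or $i=1$), and $\kappa_{i+1}=\kappa_i$ (or $i=m$). A letter with channel $c$ \emph{fires} all ready positions $i$ with $c_i=c$, that is, it increments their counters. Adjacent positions never fire together, and (\ref{eq:pipe}) is preserved.

The values $\kappa_i$ are passed on along routes. A \emph{route} from the position $i$ to the channel $e_r$ is a tuple $\nu=(i;e_0,\dots,e_r)$, where $e_0=c_i$, the channels $e_0,\dots,e_r$ are pairwise distinct, and consecutive ones intersect. For $r=0$ we let $n_\nu=\kappa_i$. For $r\ge1$ we write $\nu^-=(i;e_0,\dots,e_{r-1})$ and introduce a new counter $n_\nu$, which belongs to the channel $e_r$. Every letter with channel $e_r$ performs $n_\nu:=n_{\nu^-}$. We require
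\begin{equation}\label{eq:route}
\kappa_{p(e_r)}-(r+1)m\ \le\ n_\nu\ \le\ n_{\nu^-}.
\end{equation}
For $r=0$ the first inequality follows from (\ref{eq:pipe}).

A \emph{configuration} is an assignment of integers to the counters that satisfies (\ref{eq:pipe}) and (\ref{eq:route}). All its counters lie between $\kappa_1-D$ and $\kappa_1$. So the difference of two counters is determined by their residues modulo $K$. The \emph{clock} is the asynchronous automaton that stores each counter modulo $K$ as a variable of its channel. The updates above can be carried out by the processes of the current channel, since they only read counters of channels that intersect it. On tuples of local states that do not come from a configuration, transitions are defined arbitrarily. Let $Y$ be the set of global states that come from configurations.

\begin{proposition}\label{prop:clock}
$Y$ is a removable invariant of the clock.
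\end{proposition}

\begin{proof}
We start with the counters $\kappa_i$ alone. Consider the automaton in which $\alpha_i$ stores a bit $d_i$ for each $i<m$, and every $\beta\in c_i$ stores some $z_{i,\beta}\in\Z_K$ for each $i\le m$. A letter with channel $c_i$ fires $i$ if $d_{i-1}=1$ and $d_i=0$, where conditions on missing bits are dropped. Firing flips these bits and increments all $z_{i,\beta}$.

In an arbitrary global state of this automaton, put $\kappa_1=z_{1,\alpha_1}$ and $\kappa_{i+1}=\kappa_i-d_i$. These values satisfy (\ref{eq:pipe}) modulo $K$, and they evolve as prescribed. The offsets $z_{i,\beta}-\kappa_i$ never change. Once they are fixed, each $\beta\in c_i$ obtains $\kappa_i$ from $z_{i,\beta}$. So the invariant for the counters $\kappa_i$ is removable.

We now add the counters $n_\nu$ one at a time, by increasing length of $\nu$. In any configuration of the counters added before $n_\nu$ we have
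\begin{equation}\label{eq:step}
n_{\nu^-}\ \ge\ \kappa_{p(e_{r-1})}-rm\ \ge\ \kappa_{p(e_r)}-(r+1)m.
\end{equation}
So the interval in (\ref{eq:route}) is not empty. By induction the earlier counters never decrease. A letter whose channel is not $e_r$ changes neither $n_\nu$ nor $\kappa_{p(e_r)}$, so it preserves (\ref{eq:route}). A letter with channel $e_r$ does not change $n_{\nu^-}$. Afterwards $n_\nu=n_{\nu^-}$, so (\ref{eq:route}) holds by (\ref{eq:step}). In both cases $n_\nu$ does not decrease.

Finally, a process in $e_{r-1}\cap e_r$ stores both $\kappa_{p(e_r)}$ and $n_{\nu^-}$. Its local state therefore determines the set of residues that (\ref{eq:route}) allows for $n_\nu$, and Lem.~\ref{lem:var} applies.
\qed
\end{proof}

Given a configuration and a channel $e$, let $v^i_e$ be the maximum of $n_\nu$ over all routes $\nu$ from $i$ to $e$. We have $v^i_e\le\kappa_i$, with equality if $e=c_i$. The current \emph{layer} of $e$ is the integer
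\[\lambda_e=\min_{1\le i\le m}\ (m\,v^i_e+i).\]
Every process of $e$ knows $\lambda_e$ modulo $mK$, and
\begin{equation}\label{eq:range}
m(\kappa_1-D)+1\ \le\ \lambda_e\ \le\ m\kappa_1+1.
\end{equation}
For $j\in\Z$ let $[j]\in\{1,\dots,m\}$ be congruent to $j$ modulo $m$. The next lemma says that layers respect causality, and that no event of layer $j$ uses the channel $c_{[j]}$.

\begin{lemma}\label{lem:layer}
Let a letter with channel $c$ be performed in some configuration, and mark the new values by primes. Then:
\begin{enumerate}
\item $\lambda'_e=\lambda_e$ for $e\ne c$.
\item $\lambda'_c\ge\lambda_e$ for every channel $e$ that intersects $c$, including $c$ itself.
\item $c_{[\lambda'_c]}\ne c$.
\end{enumerate}
\end{lemma}

\begin{proof}
Only counters of the channel $c$ change, and they do not decrease. This gives the first item, and the second one for $e=c$. Let $e\ne c$ intersect $c$, and let $\nu$ be a route from $i$ to $e$. If $c$ does not occur in $\nu$, then appending $c$ gives a route $\mu$ with $n'_\mu=n_\nu$. Otherwise some prefix $\mu$ of $\nu$ ends in $c$, and $n'_\mu\ge n_\mu\ge n_\nu$ by (\ref{eq:route}). Hence $(v^i_c)'\ge v^i_e$ for all $i$, which proves the second item.

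For the third item let $i=[\lambda'_c]$, and assume $c_i=c$. Then $\lambda'_c=m\kappa'_i+i$. By minimality, $m\kappa'_k+k\ge m\kappa'_i+i$ for all positions $k$. Since $m\ge2$, we get $\kappa'_{i-1}>\kappa'_i$ if $i>1$, and $\kappa'_{i+1}\ge\kappa'_i$ if $i<m$. So $i$ is ready after the letter. The counters of the neighbors of $i$ have not changed. If $i$ did not fire, then it was ready before and should have fired. If it did fire, then it is not ready afterwards. Both cases are impossible.
\qed
\end{proof}

\section{Ideal implementations}\label{sec:main}

We prove Thm.~\ref{thm:main} by induction on the number of channels. Let $\phi:\M\to N$ be the morphism onto the transition monoid of $Q$. The monoid $N$ is itself a specification, with initial state $1$ and $x\cdot a=x\phi(a)$. It is enough to implement this one, since we can then compose $h$ with $x\mapsto q_0\cdot x$.

Without channels there is nothing to do. If there is exactly one channel, then one of its processes stores an element of $N$.

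\subsection{Disconnected case}

Let $\Sigma$ be the disjoint union of non-empty alphabets $\Sigma'$ and $\Sigma''$ that involve disjoint sets of processes. Their images generate submonoids $N'$ and $N''$ of $N$ that commute elementwise. Both alphabets have fewer channels than $\Sigma$, so $N'$ and $N''$ have ideal implementations, with maps $h'$ and $h''$. We run them side by side and put $h(s',s'')=h'(s')h''(s'')$.

\subsection{Connected case}

We keep the notation of Sec.~\ref{sec:clock}. We will define an extension of the clock, and a map $h:Y\times T\to N$ with $h(s\cdot a)=h(s)\phi(a)$. The new components will be subject to no constraint at all.

\paragraph{One layer.}
For $A\subseteq C$ let $N_A$ be the submonoid of $N$ generated by the $\phi(a)$ with $\dom(a)\in A$. In particular, $N_\emptyset=\{1\}$. For $1\le i\le m$ let $\Sigma_i$ consist of the letters whose channel is not $c_i$, together with a new letter $r_e$ with channel $e$ for each $e\in C\setminus\{c_i\}$. These letters act on tuples $x\in\prod_{A\subseteq C}N_A$ by
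\[
(x\cdot a)_A=\begin{cases}x_A\,\phi(a)&\text{if }\dom(a)\in A,\\ x_A&\text{otherwise,}\end{cases}
\qquad\qquad (x\cdot r_e)_A=x_{A\setminus\{e\}}.
\]
Independent letters of $\Sigma$ commute under this action. Any two letters $r_e$ commute, and $r_e$ commutes with $a$ whenever $\dom(a)\ne e$. So the tuples reachable from $(1,\dots,1)$ form a specification over $\Sigma_i$. This alphabet has $\ell-1$ channels. By induction the specification has an ideal implementation $\Xx_i$, with a map that we call $h_i$.

We will read the component $x_A$, where $A$ consists of the channels that have reached the layer. The letter $r_e$ allows $e$ to join this set without changing the value that we read.

\paragraph{The automaton.}
For $k\in\Z$, \emph{batch} $k$ consists of the $m$ layers $m(k-D-2)+i$ with $1\le i\le m$. Finished batches are collected along the pipeline: batch $k$ passes position $i$ when $\kappa_i$ becomes $k$. For a process $\beta$ let $\first(\beta)$ be the least $i$ with $\beta\in c_i$. We extend the clock by the following components.
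\begin{itemize}
\item For each $j$ modulo $mK$, a copy $\Xx^{(j)}$ of $\Xx_{[j]}$.
\item For each $i<m$, a \emph{packet} $P_i$ stored by $\alpha_i$. A packet is a tuple $(\sigma_1,\dots,\sigma_m)$, where $\sigma_l$ is a global state of $\Xx_l$.
\item A register $\rho\in N$, stored by a fixed process of $c_m$.
\end{itemize}
Let $a$ be a letter with channel $c$, and let $\lambda$ and $\lambda'$ be the layers of $c$ before and after it. The letter has two effects on the new components.
\begin{enumerate}
\item[(a)] For each $j$ with $\lambda<j\le\lambda'$ and $c_{[j]}\ne c$, it performs $r_c$ in $\Xx^{(j)}$. Then it performs $a$ in $\Xx^{(\lambda')}$, which is possible by Lem.~\ref{lem:layer}(3).
\item[(b)] For each position $i$ that fires, let $k$ be the new value of $\kappa_i$. The letter takes a copy of $P_{i-1}$, or of a fixed packet if $i=1$. For each $\beta$ with $\first(\beta)=i$, it overwrites the $\beta$-components of this packet by the local states of $\beta$ in the copies $\Xx^{(j)}$, for $j$ in batch $k$. If $i<m$, the resulting packet $(\sigma_1,\dots,\sigma_m)$ becomes $P_i$. If $i=m$, then $\rho$ is multiplied on the right by
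\[h_1(\sigma_1)_{C\setminus\{c_1\}}\cdots h_m(\sigma_m)_{C\setminus\{c_m\}}.\]
\end{enumerate}
All data used here are stored by processes of $c$. The numbers $\lambda,\lambda'$ are needed only modulo $mK$, since $0\le\lambda'-\lambda<mK$ by (\ref{eq:range}) and Lem.~\ref{lem:layer}. The number $k$ is needed only modulo $K$. So we have defined an extension of the clock. As before, its transitions on inconsistent clock states are arbitrary.

\paragraph{The map $h$.}
Consider a state in $Y\times T$, and a configuration that represents its clock. Batch $k$ and its layers are \emph{live} if $\kappa_m<k\le\kappa_m+K$. Distinct live layers use distinct copies $\Xx^{(j)}$. For a layer $j$ of a live batch $k$, we assemble a global state $\sigma^{(j)}$ of $\Xx_{[j]}$ by choosing the component of each process $\beta$ as follows.
\begin{itemize}
\item If $k>\kappa_{\first(\beta)}$, it is the local state of $\beta$ in $\Xx^{(j)}$.
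\item Otherwise, by (\ref{eq:pipe}) there is a unique $i<m$ with $\kappa_i=k$ and $\kappa_{i+1}=k-1$. We take the $\beta$-component of entry $[j]$ of $P_i$.
\end{itemize}
Now let
\[
A_j=\{e\in C\setminus\{c_{[j]}\}\mid\lambda_e\ge j\},\qquad
\val_j=h_{[j]}(\sigma^{(j)})_{A_j},\qquad
h=\rho\prod_{j\text{ live}}\val_j,
\]
where the product is taken in increasing order of $j$. The configuration is unique up to adding a common multiple of $K$ to all counters. Such a shift moves the layers by a multiple of $mK$, so $h$ is well defined.

\begin{lemma}\label{lem:main}
We have $h(s\cdot a)=h(s)\phi(a)$ for all $s\in Y\times T$ and $a\in\Sigma$.
\end{lemma}

\begin{proof}
Let $c,\lambda,\lambda'$ be as above, and let $\kappa_i$ denote the counters before the letter. By (\ref{eq:range}), both before and after the letter, every $\lambda_e$ belongs to a batch $k$ with
\begin{equation}\label{eq:batch}
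\kappa_1+2\ \le\ k\ \le\ \kappa_1+D+3\ \le\ \kappa_m+K.
\end{equation}
So the layers used in (a) are live before and after the letter, and their states $\sigma^{(j)}$ are read entirely from the copies $\Xx^{(j)}$. The batches used in (b) are live before the letter and satisfy $k\le\kappa_1+1$. Hence the two effects concern different copies, and we can treat them separately.

We first show that (b), together with the change of the counters $\kappa_i$, preserves $h$. Suppose that position $i$ fires and reaches $k$. Before the letter, the components of batch $k$ are read from $P_{i-1}$ for processes with $\first(\beta)<i$, and from the copies $\Xx^{(j)}$ for the others.

If $i<m$, then afterwards they are read from $P_i$ for $\first(\beta)\le i$, and from the copies for the others. By the definition of the new $P_i$, the states $\sigma^{(j)}$ of this batch are unchanged. The old $P_i$ was not read for any batch, since $\kappa_i=\kappa_{i+1}$.

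If $i=m$, then $k$ is the first live batch, and the packet formed in (b) consists of its states $\sigma^{(j)}$. Its layers have $A_j=C\setminus\{c_{[j]}\}$ by (\ref{eq:batch}). So $\rho$ is multiplied by exactly the factors that leave the product. The batch $\kappa_m+K+1$ becomes live. Its layers have $A_j=\emptyset$ by (\ref{eq:batch}), hence $\val_j=1$.

A live batch $k$ such that no firing position reaches $k$ is read from the same places as before, and (b) does not modify these places.

We turn to (a) and to the change of $\lambda_c$. By Lem.~\ref{lem:layer}, the set $A_j$ changes exactly when $\lambda<j\le\lambda'$ and $c_{[j]}\ne c$. In that case it gains the element $c$, and $r_c$ is performed in $\Xx^{(j)}$. The implementation $\Xx_{[j]}$ is ideal, and $(x\cdot r_c)_{A_j\cup\{c\}}=x_{A_j}$. So $\val_j$ is unchanged, whatever the state of this copy was.

Now $c\in A_{\lambda'}$, so performing $a$ multiplies $\val_{\lambda'}$ on the right by $\phi(a)$. For $j>\lambda'$, no channel in $A_j$ intersects $c$, by Lem.~\ref{lem:layer}(2). Hence $\val_j\in N_{A_j}$ commutes with $\phi(a)$, and we can move $\phi(a)$ to the end of the product.
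\qed
\end{proof}

\begin{proof}[of Thm.~\ref{thm:main}]
It remains to finish the connected case. By Prop.~\ref{prop:clock} and Lem.~\ref{lem:ext}, the invariant $Y\times T$ is removable. Let this be witnessed by an automaton $\Cc$, a partition $(Y_o)_{o\in O}$ of all its global states, and maps $f^o$. We send $s\in Y_o$ to $h(f^o(s))$. Each $Y_o$ is an invariant, so this map commutes with all letters by Lem.~\ref{lem:main}.

Let $\tau\in T$ have $\rho=1$, and the initial states of the automata $\Xx_i$ in all copies and packets. Then $h=1$ on $Y\times\{\tau\}$. By Lem.~\ref{lem:ext} some global state of $\Cc$ is mapped into this set, and we take it as $s_0$.

All steps are effective. For the size, fix $\Proc$. This bounds $m$, $K$, the size of the automaton witnessing Prop.~\ref{prop:clock}, the number $|O|$, and the depth of the induction. A word over $\Sigma_i$ replaces each $x_A$ by $x_{A\setminus E}\,y_A$, for some $E\subseteq C$ and some elements $y_A\in N$. So the specifications to which we apply induction have transition monoids of size at most $2^\ell|N|^{2^\ell}$. A local state of $\Cc$ consists of a bounded number of bits, of elements of $N$, and of local states of the automata $\Xx_i$. The polynomial bound follows by induction.
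\qed
\end{proof}

\begin{remark}
Suppose that a fault occurs and the system then performs a trace $t$ such that $q\cdot t$ does not depend on $q$. After $t$, an ideal implementation represents the same state as if there had been no fault. In general it forgets a fault exactly when the specification does. Its global state need not become reachable from $s_0$ again, since the offsets of Sec.~\ref{sec:rem} are never repaired.
\end{remark}

\section{Local monitoring}\label{sec:local}

In~\cite{DM12} verdicts are given by individual processes, on the basis of their views. We now add such outputs to an ideal implementation.

\begin{definition}
A process $\alpha$ is \emph{informed} in $t\in\M$ if for every process $\gamma$ there is a $\gamma$-event $y$ in $\partial_\alpha(t)$ such that $\past y$ involves all processes.
\end{definition}

An informed process stays informed when $t$ is extended. Call a trace a \emph{round} if the view of every process in it involves all processes. After two rounds every process is informed.

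\begin{theorem}\label{thm:local}
Every specification $Q$ has an ideal implementation with maps $\out_\alpha:S_\alpha\to Q$ such that the equality
\[\out_\alpha((s\cdot t)_\alpha)=h(s)\cdot\partial_\alpha(t)\]
holds in each of the following cases:
\begin{enumerate}
\item $s=s_0$, and $t\in\M$ is arbitrary.
\item $s$ is an arbitrary global state, and $\alpha$ is informed in $t$.
\end{enumerate}
The size bound of Thm.~\ref{thm:main} remains valid.
\end{theorem}

We start from an ideal implementation $\Xx$. It is enough that $\alpha$ learns the latest $\Xx$-state of each process in its view, because it can then apply $h$. This is the gossip problem of~\cite{MS97}, which we must solve from arbitrary states. We use bounded time-stamps~\cite{IL93,CMZ93}, with labels of the kind used in~\cite{AADDPT15}.

A \emph{path} is a non-empty sequence of distinct processes. A \emph{relay} has a register $R_\pi$ for each path $\pi$, stored by the last process of $\pi$. At each event, every participant $\gamma$ \emph{publishes} a value by writing it to $R_\gamma$. Then, by increasing length, the event performs $R_{\pi\beta\alpha}:=R_{\pi\beta}$ for all paths $\pi\beta\alpha$ such that both $\beta$ and $\alpha$ participate. Here $\pi$ may be empty.

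\begin{lemma}\label{lem:relay}
Let $y$ be the last $\gamma$-event of $\partial_\alpha(t)$. Whatever the initial contents of the relay, after $t$ the value published by $\gamma$ at $y$ is in $R_\pi$ for some path $\pi$ from $\gamma$ to $\alpha$.
\end{lemma}

\begin{proof}
There are processes $\gamma=\beta_0,\dots,\beta_k=\alpha$ and events $y=z_0\le z_1\le\dots\le z_k$ such that $z_i$ involves $\beta_{i-1}$ and $\beta_i$, for $i\ge1$. If $k$ is minimal, these processes are distinct.

We claim that after any $\beta_i$-event $z\ge z_i$, the register $R_{\beta_0\cdots\beta_i}$ holds the value published by $\gamma$ at some event $y'$ with $y\le y'\le z$. For $i=0$ we take $y'=z$. For $i>0$, the register was last written at an event between $z_i$ and $z$ that involves $\beta_{i-1}$, and we apply induction to that event. If $i=k$ and $z$ is the last $\alpha$-event of $t$, then $y'=y$ by the choice of $y$.
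\qed
\end{proof}

We extend $\Xx$ by two relays. Let $p$ be the number of paths, $w=p^2+p+1$, and $I=\{0,\dots,w^2\}$. A \emph{$\gamma$-stamp} is a triple $(i,J,x)$, where $i\in I$, the set $J\subseteq I$ has at most $w$ elements, and $x$ is a local state of $\gamma$ in $\Xx$. It \emph{beats} $(i',J',x')$ if $i'\in J$ and $i\notin J'$. Two stamps cannot beat each other.

In the first relay, the registers of paths starting in $\gamma$ hold $\gamma$-stamps. In the initial state they all hold the \emph{initial stamp} $(0,\emptyset,x^0_\gamma)$, where $x^0$ is the initial state of $\Xx$. In the second relay each process publishes the new contents of all its registers of the first relay. The initial contents of the second relay are irrelevant.

At an event, each participant $\gamma$ forms the set $W$ consisting of the initial $\gamma$-stamp and of all $\gamma$-stamps that the participants hold before the event, in either relay. We have $|W|\le w$. It publishes $(i,J,x)$ in the first relay, where $x$ is its new $\Xx$-state, $J$ is the set of first components of the stamps in $W$, and $i$ is the least element of $I$ that occurs in no second component of a stamp in $W$. This stamp beats every stamp in $W$.

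For each $\gamma$, the process $\alpha$ \emph{selects} among the $\gamma$-stamps in its registers of the first relay the one that beats all the others. If there is none, it selects the stamp in a fixed one of these registers. The third components of the selected stamps form a global state of $\Xx$, and $\out_\alpha$ is its image under $h$.

\begin{lemma}\label{lem:select}
Let $y$ be the last $\gamma$-event of $\partial_\alpha(t)$. Assume that the run starts in the initial state, or that $\past y$ and $\partial_\alpha(t)$ involve the same processes. Then after $t$ the process $\alpha$ selects the stamp published by $\gamma$ at $y$.
\end{lemma}

\begin{proof}
Write $\partial_\alpha(t)=t'yu$ with $t'y=\past y$. The state of $\alpha$ after $t$ equals its state after $t'yu$, and $u$ has no $\gamma$-event. Consider a $\gamma$-stamp that $\alpha$ then holds in the first relay, other than the one published at $y$. After $t'$ it was held in the first relay by a process $\beta$ involved in $yu$. It suffices to show that it belongs to the set $W$ formed by $\gamma$ at $y$.

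This is clear if $\beta$ takes part in $y$. If $\beta$ has an event in $t'$, then its last event in $t'$ lies in $\partial_\eta(t')$ for some participant $\eta$ of $y$. By Lem.~\ref{lem:relay}, after $t'$ the process $\eta$ holds in the second relay all that $\beta$ holds in the first one. In the remaining case $\beta$ is not involved in $\past y$. By assumption the run then starts in the initial state, so the stamp is the initial one, which is always in $W$.
\qed
\end{proof}

\begin{proof}[of Thm.~\ref{thm:local}]
The extended automaton is an ideal implementation, with $h$ applied to the $\Xx$-component. In both cases of the theorem, Lem.~\ref{lem:select} applies to every process $\gamma$ that has an event in $\partial_\alpha(t)$. A process $\gamma$ without such an event exists only in the first case, and then $\alpha$ holds only the initial $\gamma$-stamp in the first relay. So the selected tuple is the $\Xx$-component of $s\cdot\partial_\alpha(t)$, and its image is $h(s)\cdot\partial_\alpha(t)$. The size bound holds because $p$ and $w$ depend only on $\Proc$.
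\qed
\end{proof}

The second round cannot be avoided in general.

\begin{proposition}\label{prop:lower}
There is a specification over three processes for which no automaton, even with infinite local state sets, satisfies the equality of Thm.~\ref{thm:local} both in case~1 and for all $s$ and all rounds $t$.
\end{proposition}

\begin{proof}
Let $\dom(a)=\{\beta,\gamma\}$, $\dom(b)=\{\alpha,\gamma\}$ and $\dom(d)=\{\alpha,\beta\}$. The specification remembers which of $a$ and $b$ occurred last. Let $s$ be obtained from $s_0$ by giving $\alpha$ its local state in $s_0\cdot ab$. Then $s\cdot a$ and $s_0\cdot ab$ agree on $\alpha$ and $\beta$. Hence $\alpha$ has the same state in $s\cdot ada$ and in $s_0\cdot abd$, and by case~1 it outputs ``$b$''. But $ada$ is a round, $\partial_\alpha(ada)=ad$, and $ad$ leads from every state of the specification to ``$a$''.
\qed
\end{proof}

Let us apply these results to monitors. Let $L\subseteq\R$ be recognizable, meaning that its linearizations form a regular language of finite and infinite words. As in~\cite{PZ06,DM12}, the \emph{verdict} of $t\in\M$ is $\top$ if $t\R\subseteq L$, it is $\bot$ if $t\R\cap L=\emptyset$, and it is undecided otherwise.

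\begin{corollary}
For every recognizable $L\subseteq\R$ there is an asynchronous automaton with a verdict attached to each global state and to each local state, such that the following holds. For every global state $s$ there is a trace $t_s\in\M$, empty for $s=s_0$, such that for all $t\in\M$:
\begin{enumerate}
\item The global state $s\cdot t$ carries the verdict of $t_s\,t$.
\item Its $\alpha$-component carries the verdict of $t_s\,\partial_\alpha(t)$, provided that $s=s_0$ or that $\alpha$ is informed in $t$.
\end{enumerate}
\end{corollary}

\begin{proof}
The finitely many residuals $t^{-1}L=\{x\in\R\mid tx\in L\}$ form a specification; for words this is the right-congruential monitor of~\cite{DMW15}. The residual $t^{-1}L$ determines the verdict of $t$. Apply Thm.~\ref{thm:local}, and choose $t_s$ with $h(s)=t_s^{-1}L$.
\qed
\end{proof}

\section{Infinite traces}\label{sec:inf}

On an infinite execution a process may never become informed, because other processes stop or cease to communicate with it. It may then keep wrong information about them forever. The tuple that it selects need not be a state that $\Xx$ has ever visited. Since $\Xx$ is ideal, this tuple represents a state of the specification all the same, and we obtain stabilization without any fairness assumption.

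\begin{theorem}\label{thm:inf}
The automaton constructed for Thm.~\ref{thm:local} has the following property. For every global state $s$, every $x\in\R$ and every process $\alpha$, there are a finite prefix $t\le x$ and a state $q\in Q$ such that
\[\out_\alpha((s\cdot tu)_\alpha)=q\cdot\partial_\alpha(u)\qquad\text{for all } u\in\M \text{ with } tu\le x.\]
\end{theorem}

\begin{proof}
If $x$ has finitely many $\alpha$-events, let $t$ contain all of them and let $q$ be the output of $\alpha$ after $t$. Otherwise let $x'$ be the prefix of $x$ formed by the events that lie below some $\alpha$-event. The states of $\alpha$ depend only on $x'$. Call a channel \emph{recurrent} if it occurs infinitely often in $x'$, and let $\Gamma$ be the union of the recurrent channels. Choose a finite prefix $t_0\le x'$ that contains all events of $x'$ on other channels.

Every event of $x'$ outside $t_0$ is linked to an $\alpha$-event by a causal chain outside $t_0$. So the recurrent channels form a connected graph. It follows that, for each $\gamma\in\Gamma$, every event of $x'$ lies below some $\gamma$-event of $x'$. Hence for all but finitely many $\gamma$-events $y$ of $x'$, the prefix $\past y$ involves all processes that occur in $x'$. By Lem.~\ref{lem:select}, from some point on $\alpha$ selects, for every $\gamma\in\Gamma$, the stamp of the last $\gamma$-event in its view.

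Let $\gamma\notin\Gamma$. In the first relay, each register of a path starting in $\gamma$ is eventually constant along $x'$. Indeed, this holds for $R_\gamma$, and by induction any other such register is either written finitely often or eventually copies a constant value. So the $\gamma$-stamp selected by $\alpha$ is eventually constant.

Let $t=\past z$ for an $\alpha$-event $z$ that is so late that $t_0\le t$, and that both conclusions hold from $z$ on. Let $\sigma$ be the global state of $\Xx$ selected by $\alpha$ after $t$. If $tu\le x$, then $\partial_\alpha(tu)=t\,\partial_\alpha(u)$, and $\partial_\alpha(u)$ involves only processes of $\Gamma$. On $\Gamma$ the tuple $\sigma$ agrees with the actual state of $\Xx$ after $t$. So the tuple selected after $tu$ is $\sigma\cdot\partial_\alpha(u)$, and we can take $q=h(\sigma)$.
\qed
\end{proof}

\section*{Conclusion}

We have shown that distributing a finite-state monitor need not make it more vulnerable to transient faults. Over every distributed alphabet there is an implementation in which each global state stands for a state of the sequential monitor. Local outputs are exact after two rounds, which is optimal in general, and they stabilize on every infinite execution.

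Our construction is expensive. It is polynomial in the transition monoid, which can be exponentially larger than the specification, and the degree of the polynomial grows quickly with the number of processes. Ordinary implementations can be polynomial in the number of states of the specification, for a fixed set of processes~\cite{GGMW10}. We do not know whether ideal implementations of that size always exist.

\end{document}
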